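\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wm}{w_{\max}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{List-decodable codes for the Z-channel\\ at the Plotkin point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial Z-channel turns up to $\tau n$ ones of a length-$n$ binary word into zeros. Codes for this channel with list size $L-1$ can be exponentially large if $\tau$ is below the \emph{Plotkin point} $\tau_L$, and their size is bounded if $\tau$ is above it. Polyanskii and Zhang conjectured that at $\tau=\tau_L$ the largest size is $\Theta_L(n^{3/2})$. We disprove this for every $L\ge3$ and show that the true exponent tends to $3/4$ as $L$ grows. For every fixed $L\ge4$ the largest size lies between
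\[
n^{3/4}/(\log\log n)^{O_L(1)}\qquad\text{and}\qquad O_L\Big(n^{\frac34\left(1+2^{-\lfloor L/2\rfloor}\right)}\Big),
\]
so it is sublinear in $n$. The case $L=3$ is provably different: the size is $O(n^{5/4})$, and it is at least $n^{19/20-o(1)}$ for infinitely many $n$. For fixed $L\ge 3$, our construction also reduces the length of order-optimal codes $\epsilon$-above the Plotkin point from $\exp(\Theta_L(\epsilon^{-3/2}))$ to $\epsilon^{-2-o(1)}$, and no exponent smaller than $2$ works for all $L$. The exact exponent of the code size for an individual $L$ remains open.
\end{abstract}

\section{Introduction}
The Z-channel models systems in which errors go in one direction only: a one may be received as a zero, but a zero is never received as a one. We study the adversarial model. A code $\C\subseteq\{0,1\}^n$ is \emph{$(L-1)$-list-decodable with radius $\tau$} if no word can be obtained from $L$ different codewords by zeroing at most $\tau n$ entries of each. Let $M_L(n,\tau)$ be the largest size of such a code.

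The behaviour of $M_L(n,\tau)$ changes at the Plotkin point \cite{LLP,ZBJ}
\[
\tau_L\coloneqq\max_{0\le w\le1}(w-w^L)=\wm-\wm^L,\qquad \wm\coloneqq L^{-\frac1{L-1}}.
\]
For fixed $\tau<\tau_L$ it grows exponentially in $n$. For $\tau=\tau_L+\epsilon$ it is bounded, and Polyanskii and Zhang \cite{PZ} found its order:
\begin{equation}\label{eq:PZ}
\max_n M_L(n,\tau_L+\epsilon)=\Theta_L(\epsilon^{-3/2})\qquad\text{as }\epsilon\to0.
\end{equation}
Their codes have length $\exp(\Theta_L(\epsilon^{-3/2}))$, so they contain only $\Theta_L(\log n)$ words. They left the case $\tau=\tau_L$ open and conjectured that $M_L(n,\tau_L)=\Theta_L(n^{3/2})$.

The conjecture amounts to saying that \eqref{eq:PZ} stays accurate until $\epsilon$ is of order $1/n$. This is what happens for unique decoding of symmetric errors. There the optimal size is $\Theta(1/\epsilon)$ above the Plotkin point and $\Theta(n)$ at it, as Hadamard codes show \cite{Plotkin}.

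We show that list-decoding on the Z-channel does not follow this pattern. For large $L$, the law \eqref{eq:PZ} breaks down when $\epsilon$ is roughly $n^{-1/2}$, which is the scale of random fluctuations. As a result, the exponent at the Plotkin point is close to half of the conjectured one. Throughout the paper $L\ge3$ is fixed; we do not treat unique decoding.

\section{Overview of our results and techniques}
Put $k\coloneqq\lfloor L/2\rfloor$. Our main result is that for every fixed $L\ge4$,
\begin{equation}\label{eq:main}
\Omega_L\left(\frac{n^{3/4}}{(\log\log n)^{2L}}\right)\le M_L(n,\tau_L)\le O_L\left(n^{\frac34(1+2^{-k})}\right).
\end{equation}
The upper bound is Theorem~\ref{thm:ub} and the lower bound is Theorem~\ref{thm:lb}. The upper exponent equals $15/16$ for $L=4,5$ and $27/32$ for $L=6,7$, and it approaches the lower one exponentially fast. The two exponents do not coincide for any fixed $L$.

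Some dependence on $L$ is unavoidable. For $L=3$ we prove the upper bound $O(n^{5/4})$ (Theorem~\ref{thm:ub}) and construct codes of size $n^{19/20-o(1)}$ for infinitely many $n$ (Theorem~\ref{thm:three}). Since $19/20>15/16$, no $L\ge4$ admits codes this large.

In Sec.~\ref{sec:cons} we draw two consequences. First, the size in \eqref{eq:PZ} is attained at length $\epsilon^{-2-o(1)}$, while for $L\ge4$ it requires length $\Omega_L(\epsilon^{-2/(1+2^{-k})})$. Second, for each fixed $L\ge4$ we find the second-order term of the best radius of a code with $n^a$ words, provided that $a\notin[\frac34,\frac34+2^{-k}]$. This radius is $\tau_L+\Theta(n^{-2a/3})$ for smaller $a$ and $\tau_L-n^{-1/2+o(1)}$ for larger $a$.

The proofs rest on the following ideas.
\begin{enumerate}
\item (Upper bound for approximate constant-weight codes.) The Plotkin bound compares the largest intersection of $L$ codewords with the average one. We show that in a large code the two differ by $\Omega(\sqrt n)$. Let $s_r$ be the mean $r$th power of the covariance between two coordinates of a random codeword. Equal coordinates alone give $s_r=\Omega(1/n)$ for even $r$. On the other hand, the slack in the list-decoding condition is a nonnegative function of $L$ random codewords. Using it as the weight in the Cauchy--Schwarz inequality, we bound $s_r^2$ in terms of $s_{r-2}$. This works for every even $r$ with $4\le r\le L$, and each step halves the excess in the exponent.

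\item (Upper bound for general codes.) We cut the code into slices according to weight. Near $\wm$ we apply the bound above, and elsewhere the Plotkin bound.

\item (Construction of general codes.) We first build real-valued codewords and then round them at random. Character sums provide almost independent words of any prescribed weight; this matters because $\wm$ is irrational. We split the words into groups and subtract from each word the mean of its group. This creates the negative correlations that are needed to reach the Plotkin point. Different groups receive slightly different weights.

\item (Construction for $L=3$.) Linear forms over a finite field give words that are pairwise independent, and only collinear triples are dependent. Since $\wm>1/2$, these triples can be made \emph{negatively} correlated, so they do no harm.
\end{enumerate}

\section{Relation to prior works}
The closest work is \cite{PZ}. We take three devices from it: slices whose width grows with the distance from $\wm$, the use of about $\sqrt m$ groups of $m$ words with staggered weights, and random permutations that decouple subcodes. Lemma~\ref{lem:dc} is the double counting of Lebedev, Lebedev and Polyanskii \cite{LLP}. Codes above the Plotkin point for symmetric errors were studied by Alon, Bukh and Polyanskiy \cite{ABP} and by Resch, Yuan and Zhang \cite{RYZ}. Their main results concern the size as a function of $\epsilon$, with unrestricted length. We know of no earlier estimates of the exponent of $M_L(n,\tau_L)$ for $L\ge3$.

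For unique decoding of symmetric errors, codes with distance slightly below $n/2$ are a classical subject \cite{Sid,Tiet}. The Cauchy--Schwarz step in Lemma~\ref{lem:rec} is modelled on the linear programming bound with a cubic polynomial \cite{MRRW,Lev}. Here it is applied to $L$-tuples rather than pairs, convexity takes the place of the Delsarte inequalities, and the step is iterated. Balla \cite{Balla} proved that $\R^n$ contains only $O(n)$ unit vectors with pairwise inner products at most $o(n^{-2/3})$. Lemma~\ref{lem:base} is a variant of his key estimate, and our upper bound for $L=3$ is essentially his argument combined with slicing. The use of character sums to produce almost independent variables goes back to \cite{AGHP,AMN}.

\section{Preliminaries}
We write $[t]$ for the set of positive integers not exceeding $t$. Logarithms are natural. Implied constants may depend on $L$ and on other parameters that are declared fixed. Words are regarded as functions on $[n]$ and are multiplied pointwise. For $f\colon[n]\to\R$ let
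\[
\av{f}\coloneqq\frac1n\sum_{j\in[n]}f(j).
\]
The (relative) \emph{weight} of a binary word $x$ is $\av{x}$. The cheapest way to turn $x_1,\dots,x_L$ into a common word is to turn each of them into the product $x_1\cdots x_L$. So we define the relative Chebyshev radius
\[
\rad(x_1,\dots,x_L)\coloneqq\max_{i\in[L]}\av{x_i}-\av{x_1\cdots x_L}.
\]
A code is $(L-1)$-list-decodable with radius $\tau$ if and only if $\rad(x_1,\dots,x_L)>\tau$ for all distinct codewords $x_1,\dots,x_L$. We then say briefly that it \emph{has radius} $\tau$. (In \cite{PZ} the number of errors $\tau n$ is rounded up. This does not affect our results.)

Let $\tau_L(w)\coloneqq w-w^L$. For $p,w\ge0$ we have
\begin{equation}\label{eq:convex}
p^L-w^L-Lw^{L-1}(p-w)=(p-w)^2\sum_{i=0}^{L-2}(i+1)w^ip^{L-2-i}\ge w^{L-2}(p-w)^2.
\end{equation}
Since $L\wm^{L-1}=1$, expanding at $\wm$ gives
\begin{equation}\label{eq:quad}
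\tau_L(w)\le\tau_L-(w-\wm)^2/L\qquad(0\le w\le 1).
\end{equation}

\begin{definition}
Let $w\in[0,1]$ and $\alpha\in\R$. A set $\A\subseteq\{0,1\}^n$ is a \emph{$(w,\alpha)$-family} if all its words have weight at least $w$, and $\av{x_1\cdots x_L}\le w^L+\alpha$ for all distinct $x_1,\dots,x_L\in\A$.
\end{definition}

If a code has radius $\tau$, then its words of weight in $[w,w+\Delta]$ form a $(w,\alpha)$-family with
\begin{equation}\label{eq:slice}
\alpha=\Delta+\tau_L(w)-\tau.
\end{equation}
The \emph{mean} of $\A$ is the function $p\coloneqq|\A|^{-1}\sum_{x\in\A}x$.

\begin{lemma}\label{lem:dc}
If a $(w,\alpha)$-family has $M\ge L$ words and mean $p$, then
\[
w^L+w^{L-2}\av{(p-w)^2}\le\av{p^L}\le w^L+\alpha+L^2/M.
\]
In particular, for $-1\le\alpha<0$ every $(w,\alpha)$-family has at most $L^2/|\alpha|$ words.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:convex} and $\av{p}\ge w$. For the second, note that $\av{p^L}=\E\av{X_1\cdots X_L}$ for independent uniform words $X_i$ of the family, and that these are all distinct except with probability at most $L^2/M$.
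\end{proof}

\section{Upper bounds at the Plotkin point}
\subsection{Upper bound for approximate constant-weight codes}
Lemma~\ref{lem:dc} gives no bound on the size when $\alpha\ge0$. The next theorem covers small positive $\alpha$.

\begin{theorem}\label{thm:cw}
Fix $L\ge3$ and $0<\kappa<1/2$. There is $c=c(L,\kappa)>0$ such that the following holds uniformly for $w\in[\kappa,1-\kappa]$.
\begin{enumerate}
\item If $L\ge4$, every $(w,cn^{-1/2})$-family has $O(n^{1/2+2^{-k}})$ words, where $k=\lfloor L/2\rfloor$.
\item If $L=3$, every $(w,cn^{-2/3})$-family has $O(n)$ words.
\end{enumerate}
\end{theorem}

We prepare the proof with three lemmas. In them $0<\gamma\le\kappa^L/16$, and $\A_0$ is a $(w,\gamma)$-family with $M_0\ge2L^2/\gamma$ words. The constants do not depend on $\gamma$. By Lemma~\ref{lem:dc}, the mean $p$ of any subset of $\A_0$ with at least $M_0/2$ words satisfies
\begin{equation}\label{eq:pl}
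w^L+\kappa^{L-2}\av{(p-w)^2}\le\av{p^L}\le w^L+2\gamma.
\end{equation}
We first discard the words whose average intersection with the others is unusually small.

\begin{lemma}\label{lem:clean}
There is $\A\subseteq\A_0$ with $|\A|\ge M_0/2$ whose mean $p$ satisfies
\[
h(x)\coloneqq\av{p^{L-1}(x-p)}\ge-3\gamma\qquad\text{for all }x\in\A.
\]
\end{lemma}
\begin{proof}
Start from $\A=\A_0$. As long as some word $x$ violates the inequality, remove it and update $p$ and $h$. The new mean is $p-(x-p)/(|\A|-1)$. By convexity, $\av{p^L}$ increases by at least $-Lh(x)/(|\A|-1)>3L\gamma/M_0$. After $\lfloor M_0/2\rfloor\ge M_0/3$ removals the total increase would exceed $L\gamma$, contradicting \eqref{eq:pl}. So the process stops earlier.
\end{proof}

Fix this $\A$ and put $M\coloneqq|\A|\ge L^2/\gamma$. Let $X_1,\dots,X_L$ be independent uniform words of $\A$, and let $Y_i\coloneqq X_i-p$. Define
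\[
J\coloneqq\{j\in[n]:|p(j)-w|\le\kappa/2\},\qquad K(j,j')\coloneqq\E[Y_1(j)Y_1(j')],\qquad s_r\coloneqq\frac1{n^2}\sum_{j,j'\in J}K(j,j')^r.
\]
By \eqref{eq:pl} and Chebyshev's inequality, $|J|\ge n/2$. For $j\in J$ we have $p(j)\ge\kappa/2$ and $K(j,j)=p(j)(1-p(j))\ge\kappa/4$. Keeping only the terms with $j=j'$, we get
\begin{equation}\label{eq:diag}
s_r\ge\frac{(\kappa/4)^L}{2n}\qquad\text{for even } r \text{ with } 2\le r\le L.
\end{equation}

The hypothesis on $\A$ enters through the random variables
\[
\Phi\coloneqq\av{X_1\cdots X_L}-\av{p^L},\qquad D\coloneqq\sum_{1\le a<b\le L}\one\{X_a=X_b\},\qquad Q\coloneqq\gamma+D-\Phi.
\]
If the $X_i$ are distinct, then $\Phi\le\gamma$ because $\av{p^L}\ge w^L$. Otherwise $\Phi\le1\le D$. Moreover $\E\Phi=0$ and $\E D\le\gamma$. Hence
\begin{equation}\label{eq:Q}
Q\ge0\qquad\text{and}\qquad\E Q\le2\gamma.
\end{equation}
The next lemma is the main step.

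\begin{lemma}\label{lem:rec}
There is $C_1=C_1(L,\kappa)$ such that for every even $r$ with $4\le r\le L$,
\[
s_r^2\le C_1\left(\gamma^2s_r+\frac{\gamma}{M}\,s_{r-2}\right).
\]
\end{lemma}
\begin{proof}
Consider the test function
\[
F\coloneqq\frac1n\sum_{j\in J}Y_1(j)\cdots Y_r(j).
\]
By independence, $\E F=0$ and $\E F^2=s_r$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E[QF])^2\le2\gamma\,\E[QF^2].
\end{equation}

We first bound the left-hand side from below. For every pair $a<b$, some index in $[r]$ differs from both $a$ and $b$. Averaging over the corresponding word shows that $\E[DF]=0$. Since $\E[X_i(l)Y_i(j)]=K(l,j)$ and $r$ is even,
\begin{equation}\label{eq:gain}
-\E[QF]=\E[\Phi F]=\frac1{n^2}\sum_{l\in[n]}\sum_{j\in J}p(l)^{L-r}K(l,j)^r\ge(\kappa/2)^Ls_r.
\end{equation}

We next bound $\E[QF^2]=\gamma s_r+\E[DF^2]-\E[\Phi F^2]$ from above. If $a<b\le r$, then
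\[
\E[\one\{X_a=X_b\}F^2]=\frac1{Mn^2}\sum_{j,j'\in J}K(j,j')^{r-2}\,\E[Y_1(j)^2Y_1(j')^2]\le\frac{s_{r-2}}M.
\]
If $b>r$, the same expectation equals $s_r/M\le s_{r-2}/M$. Thus
\begin{equation}\label{eq:repeat}
\E[DF^2]\le L^2s_{r-2}/M.
\end{equation}
For the remaining term put $\xi(l,j,j')\coloneqq\E[Y_1(l)Y_1(j)Y_1(j')]$, so that
\[
\E[X_1(l)Y_1(j)Y_1(j')]=p(l)K(j,j')+\xi(l,j,j').
\]
The function $t\mapsto t^r$ is convex on $\R$, so it lies above its tangent at $p(l)K(j,j')$. Therefore
\begin{align*}
\E[\Phi F^2]&=\frac1{n^3}\sum_{l\in[n]}\sum_{j,j'\in J}p(l)^{L-r}\Big[\big(p(l)K(j,j')+\xi(l,j,j')\big)^r-\big(p(l)K(j,j')\big)^r\Big]\\
&\ge\frac r{n^3}\sum_{l\in[n]}\sum_{j,j'\in J}p(l)^{L-1}K(j,j')^{r-1}\xi(l,j,j')\\
&=r\,\E[h(X_1)F^2]\ \ge\ -3L\gamma s_r,
\end{align*}
where the last step uses Lemma~\ref{lem:clean}. Altogether $\E[QF^2]\le4L\gamma s_r+L^2s_{r-2}/M$. Substituting this and \eqref{eq:gain} into \eqref{eq:cs} proves the lemma.
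\end{proof}

The recursion starts from the following estimate.

\begin{lemma}\label{lem:base}
There is $C_2=C_2(L,\kappa)$ such that $s_2\le C_2(\gamma^{3/2}+1/M)$.
\end{lemma}
\begin{proof}
Let $G$ be the $\A\times\A$ matrix with entries $G(x,x')\coloneqq\av{p^{L-2}(x-p)(x'-p)}$. It is positive semidefinite, its trace is at most $M$, and it annihilates the all-one vector $\one$. Let $g_1,\dots,g_{M-1}\ge0$ be its eigenvalues on $\one^\perp$.

Given $X_1=x$ and $X_2=x'$, the expectation of $\Phi$ is $h(x)+h(x')+G(x,x')$, and that of $D$ is at most $\one\{x=x'\}+\gamma$. Since $Q\ge0$ and $h\ge-3\gamma$, the matrix
\[
N\coloneqq8\gamma\one\one^{\top}+\mathrm{Id}-G
\]
has nonnegative entries. Hence $\operatorname{tr}N^3\ge0$. The eigenvalues of $N$ are $1+8\gamma M\le9\gamma M$ and the numbers $1-g_i$, so $\sum_i(g_i-1)^3\le(9\gamma M)^3$. As $g^3\le8(g-1)^3+16$ for $g\ge0$, we get $\sum_ig_i^3=O(\gamma^3M^3+M)$. Consequently
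\[
\operatorname{tr}G^2\le\Big(\sum_ig_i\Big)^{1/2}\Big(\sum_ig_i^3\Big)^{1/2}=O(\gamma^{3/2}M^2+M).
\]
It remains to observe that
\[
\frac{\operatorname{tr}G^2}{M^2}=\frac1{n^2}\sum_{j,j'\in[n]}p(j)^{L-2}p(j')^{L-2}K(j,j')^2\ge(\kappa/2)^{2L}s_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cw}]
Let $\gamma=cn^{-1/2}$ if $L\ge4$ and $\gamma=cn^{-2/3}$ if $L=3$, where $c\le\kappa^L/16$. A family with fewer than $2L^2/\gamma$ words obeys the claimed bound. So we may use the setting above, and it suffices to bound $M$.

Let $L=3$. By \eqref{eq:diag} and Lemma~\ref{lem:base}, $(\kappa/4)^L/(2n)\le C_2(c^{3/2}/n+1/M)$. For small enough $c$ this gives $M=O(n)$.

Let $L\ge4$. By \eqref{eq:diag} we can fix $c$ so small that $C_1\gamma^2\le s_r/2$ for $r=2,4,\dots,2k$. Put $t_i\coloneqq Ms_{2i}/\gamma$. Then Lemma~\ref{lem:rec} yields
\begin{equation}\label{eq:t}
t_i^2\le2C_1t_{i-1}\qquad(2\le i\le k).
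\end{equation}
Write $M=\mu\sqrt n$. By \eqref{eq:diag}, $t_i=\Omega(\mu)$ for every $i\in[k]$. By Lemma~\ref{lem:base}, $t_1=O(\mu n^{1/4}+n^{1/2})$. The case $i=2$ of \eqref{eq:t} gives $\mu^2=O(\mu n^{1/4}+n^{1/2})$. Hence $\mu=O(n^{1/4})$, and so $t_1=O(n^{1/2})$. Iterating \eqref{eq:t}, we conclude that
\[
\mu=O(t_k)=O\big(t_1^{2^{1-k}}\big)=O\big(n^{2^{-k}}\big).\qedhere
\]
\end{proof}

\subsection{Upper bound for general codes}
\begin{theorem}\label{thm:ub}
We have $M_3(n,\tau_3)=O(n^{5/4})$. For every fixed $L\ge4$, with $k=\lfloor L/2\rfloor$, there is $c_L>0$ such that
\[
M_L(n,\tau_L)=O\big(n^{\frac34(1+2^{-k})}\big)\qquad\text{and}\qquad M_L\big(n,\tau_L-c_Ln^{-1/2}\big)=O\big(n^{\frac34+2^{-k}}\big).
\]
\end{theorem}
\begin{proof}
Let $n$ be large, and take $c$ from Theorem~\ref{thm:cw} with $\kappa=(1-\wm)/2$. Put $(\gamma,B)=(cn^{-1/2},n^{1/2+2^{-k}})$ if $L\ge4$, and $(\gamma,B)=(cn^{-2/3},n)$ if $L=3$. Let $\C$ have radius $\tau_L-\beta$, where $0\le\beta\le\gamma/2$. Let $T$ satisfy $\gamma\le T\le\kappa$ and $T^2\ge4L\beta$.

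\textbf{Weights within $T$ of $\wm$:} These weights lie in $[\kappa,1-\kappa]$. Cut their range into $O(T/\gamma)$ intervals of length at most $\gamma/2$. By \eqref{eq:slice}, each interval gives a $(w,\gamma)$-family, where $w$ is its left endpoint. So Theorem~\ref{thm:cw} bounds the number of these codewords by $O(TB/\gamma)$.

\textbf{Other weights:} Let $d=2^iT\le1$ with $i\ge0$, and consider the weights whose distance from $\wm$ is between $d$ and $2d$. Cut their range into $O(1/d)$ intervals of length at most $d^2/(4L)$. By \eqref{eq:quad} and \eqref{eq:slice}, each interval gives a $(w,\alpha)$-family with
\[
\alpha\le\frac{d^2}{4L}-\frac{d^2}L+\beta\le-\frac{d^2}{2L}.
\]
By Lemma~\ref{lem:dc}, such a family has $O(d^{-2})$ words. Summing over the intervals and over $i$, we obtain $O(T^{-3})$ codewords.

Thus $|\C|=O(TB/\gamma+T^{-3})$. For $\beta=0$ we take $T=(\gamma/B)^{1/4}$ and get $|\C|=O((B/\gamma)^{3/4})$, which gives both bounds at $\tau_L$. For $L\ge4$ and $\beta=\gamma/2$ we take $T=\sqrt{2L\gamma}$ and get the last bound with $c_L=c/2$.
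\end{proof}

\section{Constructions at and above the Plotkin point}
In this section all $o(\cdot)$ terms refer to $n\to\infty$. They are uniform in the indices of the words and in the group size $m$. For functions $z_i$ and a set $S$ of indices we write $z_S\coloneqq\prod_{i\in S}z_i$. We also put $\sigma\coloneqq\wm(1-\wm)$.

\subsection{From real-valued words to codes}
Words that are nearly binary can be rounded at little cost.

\begin{lemma}\label{lem:round}
Fix $A>0$. Let $M\le n^A$ and $\eta\ge(\log n)/n$. Suppose that $z_1,\dots,z_M\colon[n]\to[0,1]$ satisfy $\av{z_i(1-z_i)}\le\eta$. Then there are $x_1,\dots,x_M\in\{0,1\}^n$ such that
\[
|\av{x_S}-\av{z_S}|=O\Big(\sqrt{\eta(\log n)/n}\Big)\qquad\text{whenever }1\le|S|\le L.
\]
\end{lemma}
\begin{proof}
Let the $x_i(j)$ be independent Bernoulli variables with means $z_i(j)$. For fixed $S$, the $x_S(j)$ are independent Bernoulli variables with means $z_S(j)$. Since $z_S(1-z_S)\le\sum_{i\in S}z_i(1-z_i)$, their variances sum to at most $L\eta n$. By Bernstein's inequality, their sum deviates from its mean by more than $C\sqrt{\eta n\log n}$ with probability at most $2n^{-C^2/(2L+C)}$. For a large constant $C$, a union bound over $S$ completes the proof.
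\end{proof}

The next lemma lists what we need from the real-valued words. Fix $b=b(L)>0$ with $2^Lb^2+2b\le\sigma/(2L)$. The words are indexed by $\G\times[m]$, where $\G\subseteq[b\sqrt m]$ is a set of \emph{labels}. The label of an index $i$ is denoted by $g(i)$, and the $m$ indices with a given label form a \emph{group}. For a set $S$ of indices let $d(S)\coloneqq\max_{i\in S}g(i)-\min_{i\in S}g(i)$.

\begin{lemma}\label{lem:assemble}
Let $\log^4n\le m\le n$, and let $\eta$ satisfy $(\log n)/n\le\eta=o(n/(m^2\log n))$. Suppose that functions $v_i\colon[n]\to\R$, $i\in\G\times[m]$, have the following properties.
\begin{enumerate}
\item[(a)] The function $z_i\coloneqq\wm+g(i)/m+v_i$ takes values in $[0,1]$, and $\av{z_i(1-z_i)}\le\eta$.
\item[(b)] $|\av{v_i}|=o(1/m)$, and $\av{v_S}\le o\big((1+d(S))/m\big)$ whenever $2\le|S|\le L$.
\item[(c)] $\av{v_iv_{i'}}\le-\sigma/(2m)$ for distinct $i,i'$ in the same group.
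\end{enumerate}
Then $M_L(n,\tau_L+b/m)\ge m|\G|/L$ for large $n$.
\end{lemma}
\begin{proof}
Let $S$ be a set of $L$ indices. Put $t_i\coloneqq g(i)/m\le b/\sqrt m$ and $w_i\coloneqq\wm+t_i$. Then
\[
\av{z_S}=\prod_{i\in S}w_i+\sum_{\emptyset\ne U\subseteq S}\av{v_U}\prod_{i\in S\setminus U}w_i.
\]
The coefficient of each $\av{v_U}$ lies in $[1/L,1]$. Since $\wm^{L-1}=1/L$, we also have
\[
\prod_{i\in S}w_i\le\wm^L+\frac1L\sum_{i\in S}t_i+\frac{2^Lb^2}m\le\wm^L+\max_{i\in S}t_i-\frac{d(S)}{Lm}+\frac{2^Lb^2}m.
\]
If $d(S)=0$, we apply (c) to one pair $U$. We apply (b) to all other terms. This gives
\[
\max_{i\in S}\av{z_i}-\av{z_S}\ge\tau_L+\frac1m\left(\frac{d(S)}L+\frac{\sigma}{2L}\one\{d(S)=0\}-2^Lb^2-o\big(1+d(S)\big)\right)\ge\tau_L+\frac{2b-o(1)}m.
\]
Rounding by Lemma~\ref{lem:round} changes the left-hand side by $o(1/m)$. So any $L$ rounded words with distinct indices have $\rad>\tau_L+b/m$. In particular no word occurs $L$ times, and the distinct words form the required code.
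\end{proof}

In both constructions we obtain (c) by centering. Given functions $u_i\colon[n]\to[-1,1]$, let $\bar u_g$ be their average over the group with label $g$, and put
\begin{equation}\label{eq:v}
v_i\coloneqq u_i-\bar u_{g(i)}.
\end{equation}
Expanding the product gives
\begin{equation}\label{eq:expand}
\av{v_S}=\sum_{U\subseteq S}(-1)^{|U|}\,\E\Big\langle\prod_{i\in S}u_{i^U}\Big\rangle.
\end{equation}
Here $i^U=i$ for $i\notin U$, while for $i\in U$ the index $i^U$ is drawn independently and uniformly from the group of $i$. We record two facts about this expansion.
\begin{enumerate}
\item[(F1)] If $3\le|S|\le L$, then with probability $1-O(m^{-2})$ some index occurs exactly once among the $i^U$. Indeed, otherwise they take at most $\lfloor|S|/2\rfloor\le|S|-2$ values. Revealing the fixed indices first, we see that two of the random ones must then repeat earlier values.
\item[(F2)] Suppose that, on some collection of groups, $\av{u_i^2}=\sigma+o(1)$ and $|\av{u_iu_{i'}}|=o(1/m)$ for $i\ne i'$. Then for $i\ne i'$ in these groups, $\av{v_iv_{i'}}$ equals $-(\sigma+o(1))/m$ if $g(i)=g(i')$, and $o(1/m)$ otherwise. Indeed, in the first case the two indices coincide with probability $1/m$ for each of the three nonempty sets $U$, whose signs are $-,-,+$. In the second case they never coincide.
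\end{enumerate}

\subsection{Construction of general codes}
We use Weil's bound \cite[Theorem 5.38]{LN}: if $P$ is prime and $f\in\F_P[X]$ has degree $d$ with $1\le d<P$, then $|\sum_{j\in\F_P}e^{2\pi\mathrm{i}f(j)/P}|\le(d-1)\sqrt P$.

\begin{lemma}\label{lem:weil}
Fix $A>0$ and $w\in(0,1)$. Let $n$ be large, $M\le n^A$ and $\lambda\coloneqq1/\log n$. There are random functions $u_1,\dots,u_M\colon[n]\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] For each $j$, the variables $u_1(j),\dots,u_M(j)$ are independent and have mean zero.
\item[(ii)] For every outcome, $\lambda\le w+u_i\le1-\lambda$ and $\av{(w+u_i)(1-w-u_i)}=O(\lambda)$.
\item[(iii)] For every outcome, if $r\le L$ and some index occurs exactly once among $i_1,\dots,i_r$, then
\[
|\av{u_{i_1}\cdots u_{i_r}}|=O\big((\log\log n)^L/\sqrt n\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By the prime number theorem with its classical error term, there is a prime $P\in[n-\lambda n,n]$. Fix an integer $s>A$, and choose distinct points $a_1,\dots,a_M\in\F_P^s$. Let $\mu_1,\dots,\mu_{L^s}$ be the monomials in $s$ variables that have degree less than $L$ in each variable, and put
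\[
f_i(X)\coloneqq\sum_{\ell=1}^{L^s}\mu_\ell(a_i)X^\ell.
\]
These polynomials have no constant term. Any $L$ or fewer of them are linearly independent over $\F_P$. Indeed, given at most $L$ distinct points, some product of at most $L-1$ linear factors vanishes at all of them except a prescribed one.

On $\R/\mathbb Z$ define the trapezoid
\[
\phi\coloneqq\lambda+(1-2\lambda)\,\one_{[0,w']}*\big(\lambda^{-1}\one_{[0,\lambda]}\big),\qquad w'\coloneqq\frac{w-\lambda}{1-2\lambda}.
\]
It has integral $w$ and values in $[\lambda,1-\lambda]$. Outside two arcs of length $\lambda$ it equals $\lambda$ or $1-\lambda$. Its Fourier coefficients satisfy $|\hat\phi(h)|\le\min\{|h|^{-1},\lambda^{-1}h^{-2}\}$ for $h\ne0$, so
\begin{equation}\label{eq:fourier}
\sum_{h\ne0}|\hat\phi(h)|=O(\log\log n),\qquad\sum_{h\ne0,\ P|h}|\hat\phi(h)|=O(\lambda^{-1}P^{-2}).
\end{equation}
Let $\theta_1,\dots,\theta_M$ be independent and uniform in $\R/\mathbb Z$. Define
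\[
u_i(j)\coloneqq\phi\big(f_i(j)/P+\theta_i\big)-w\quad\text{for }j\le P,\qquad u_i(j)\coloneqq0\quad\text{for }j>P.
\]
Property (i) is immediate.

For (iii), suppose that $i_1$ occurs exactly once. Expanding each factor in its Fourier series gives
\[
|\av{u_{i_1}\cdots u_{i_r}}|\le\sum_{h_1,\dots,h_r\ne0}\ \prod_{t=1}^r|\hat\phi(h_t)|\cdot\frac1n\Big|\sum_{j\in\F_P}e^{2\pi\mathrm{i}(h_1f_{i_1}(j)+\dots+h_rf_{i_r}(j))/P}\Big|.
\]
If $P\nmid h_1$, the polynomial in the exponent is nonconstant and has degree at most $L^s$. The inner sum is then $O(\sqrt n)$. If $P\mid h_1$, we bound the inner sum by $n$. Now (iii) follows from \eqref{eq:fourier}.

For (ii), note that $\phi(1-\phi)$ has integral $O(\lambda)$. It is continuous and piecewise quadratic, and its derivative has total variation $O(1/\lambda)$. Hence its $h$th Fourier coefficient is $O(\lambda^{-1}h^{-2})$. By Weil's bound again, its average over the points $f_i(j)/P+\theta_i$ is $O(\lambda+\lambda^{-1}n^{-1/2})=O(\lambda)$. The coordinates $j>P$ add at most $\lambda$.
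\end{proof}

\begin{theorem}\label{thm:lb}
Fix $L\ge3$. There is $\epsilon_0>0$ such that, for all large $n$ and uniformly in $0\le\epsilon\le\epsilon_0$,
\[
M_L(n,\tau_L+\epsilon)=\Omega\left(\min\left\{\epsilon^{-3/2},\ \frac{n^{3/4}}{(\log\log n)^{2L}}\right\}\right).
\]
For $\epsilon=0$ the minimum is its second term.
\end{theorem}
\begin{proof}
Let $m^*\coloneqq\lfloor\sqrt n/(\log\log n)^{L+1}\rfloor$. We first show that
\begin{equation}\label{eq:m}
M_L(n,\tau_L+b/m)=\Omega(m^{3/2})\qquad\text{for }\log^4n\le m\le m^*.
\end{equation}
Let $\G=[b\sqrt m]$, and take functions $u_i$, $i\in\G\times[m]$, from Lemma~\ref{lem:weil} with $w=\wm$. By (i), Hoeffding's inequality and a union bound, we can fix an outcome with
\[
|\bar u_g(j)|=O\big(\sqrt{(\log n)/m}\big)=o(\lambda)\qquad\text{for all }g\text{ and }j.
\]
Define $v_i$ by \eqref{eq:v}. We check the hypotheses of Lemma~\ref{lem:assemble}.

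Since $g(i)/m=o(\lambda)$, the function $z_i$ differs from $\wm+u_i$ by $o(\lambda)$ at every coordinate. So (ii) gives (a) with $\eta=\Theta(\lambda)$. This $\eta$ is admissible because $m^2=o(n)$. Next, the bound in (iii) is $o(1/m)$. By \eqref{eq:expand} and (F1), $|\av{v_S}|=o(1/m)$ when $|S|=1$ or $3\le|S|\le L$. Finally,
\[
\av{u_i^2}=\sigma+(1-2\wm)\av{u_i}-\av{(\wm+u_i)(1-\wm-u_i)}=\sigma+o(1).
\]
Thus (F2) gives (c) and the case $|S|=2$ of (b). This proves \eqref{eq:m}.

Given $\epsilon$, let $m\coloneqq\min\{m^*,\lfloor b/(2\epsilon)\rfloor\}$. Since $\frac32(L+1)\le2L$, it suffices to find a code of size $\Omega(m^{3/2})$ and radius $\tau_L+b/(2m)$. If $m\ge\log^4n$, then \eqref{eq:m} provides one. Otherwise we apply \eqref{eq:m} at length $m^3$, which is allowed when $\epsilon_0$ is small enough. We repeat each codeword $\lfloor n/m^3\rfloor$ times and pad it with zeros to length $n$. This lowers the radius by at most $m^3/n\le b/(2m)$.
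\end{proof}

\subsection{Construction for list size two}
We use two more published results. Matom\"aki \cite{Mat} proved that for every irrational $w$ and every $\nu<1/3$ there are infinitely many primes $q$ such that $|w-a/q|\le q^{-1-\nu}$ for some integer $a$. By hypercontractivity \cite[Theorem 10.24]{OD}, a polynomial $Z$ of degree at most three in independent Bernoulli variables with a common mean in $[1/3,2/3]$ satisfies $\Pr\{|Z|>t\sqrt{\E Z^2}\}\le\exp(-\Omega(t^{2/3}))$ for all large $t$.

\begin{lemma}\label{lem:sets}
Let $q$ be a large prime, let $a$ be an integer with $a/q=3^{-1/2}+o(1)$, and let $R\coloneqq\lceil\log^6q\rceil$. There are sets $B_1,\dots,B_R\subseteq\F_q$ of size $a$ such that the functions $f_\ell\coloneqq\one_{B_\ell}-a/q$ satisfy
\[
-\frac{\log^2q}q\le\frac1{Rq^2}\sum_{\ell\in[R]}\sum_{s,t\in\F_q}f_\ell(s)f_\ell(t)f_\ell\big(rs+(1-r)t\big)\le0\qquad\text{for all }r\in\F_q\setminus\{0,1\}.
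\]
\end{lemma}
\begin{proof}
Put $\delta\coloneqq a/q$. For a random set $B$ let $f\coloneqq\one_B-\delta$ and $Z_r\coloneqq q^{-1}\sum_{s,t}f(s)f(t)f(rs+(1-r)t)$. For $s\ne t$ the three arguments are distinct.

Let $B$ be uniform among the sets of size $a$. Then $\sum_sf(s)=0$, and $\sum_sf(s)^3=q\mu$ with $\mu\coloneqq\delta(1-\delta)(1-2\delta)<-0.03$. Hence the sum of $f(s)f(t)f(t')$ over all ordered triples of distinct elements is $2q\mu<0$. By symmetry, each term of $Z_r$ with $s\ne t$ has negative expectation. So $\E Z_r\le\mu$.

To bound the tails, let $B$ instead contain each element independently with probability $\delta$. The terms with $s=t$ contribute at most $1$ to $|Z_r|$. The other terms form a multilinear cubic in the centered variables $f(s)$. It has at most $q^2$ monomials, with coefficients at most $6/q$, so its second moment is $O(1)$. Thus $|Z_r|>\log^2q$ with probability $\exp(-\Omega(\log^{4/3}q))$. The same holds for a uniform set of size $a$, because $\Pr\{|B|=a\}\ge1/(q+1)$.

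Now condition the uniform set of size $a$ on the event that $|Z_r|\le\log^2q$ for all $r\notin\{0,1\}$. Since $|Z_r|\le q$ always, this changes $\E Z_r$ by $o(1)$. Draw $B_1,\dots,B_R$ independently from the conditioned law. By Hoeffding's inequality, the average of the $R$ values of $Z_r$ is positive with probability $\exp(-\Omega(\log^2q))$. A union bound over $r$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
For every $\theta<19/20$ there are infinitely many $n$ with $M_3(n,\tau_3)\ge n^\theta$.
\end{theorem}
\begin{proof}
Here $\wm=3^{-1/2}$. Fix $0<\nu<1/3$. Take a large prime $q$ and an integer $a$ with $|\wm-a/q|\le\lambda\coloneqq q^{-1-\nu}$. Let $R$ and $f_1,\dots,f_R$ be as in Lemma~\ref{lem:sets}, and put
\[
n\coloneqq q^5R,\qquad m\coloneqq\lfloor q^{3+\nu/2}\rfloor,\qquad H\coloneqq\lceil m(\log n)/\sqrt n\rceil.
\]
These parameters satisfy
\begin{equation}\label{eq:par}
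Hm=o(q^4),\qquad H=o(\sqrt m),\qquad\sqrt{(\log n)/m}=o(\lambda),\qquad\lambda=o\big(n/(m^2\log n)\big).
\end{equation}

\textbf{The basic words:} Identify $[n]$ with $\F_q^4\times\F_q\times[R]$. For each point $e\in\F_q^4$ define
\[
u_e(y,t,\ell)\coloneqq(1-10\lambda)f_\ell(e\cdot y+t)\quad\text{for }y\ne0,\qquad u_e(0,t,\ell)\coloneqq0.
\]
Then $\lambda\le\wm+u_e\le1-\lambda$, $\av{(\wm+u_e)(1-\wm-u_e)}=O(\lambda)$, $\av{u_e}=0$ and $\av{u_e^2}=\sigma+o(1)$. For uniform $(y,t)$, the values $e\cdot y+t$ at affinely independent points $e$ are independent and uniform. The coordinates with $y=0$ make up a fraction $q^{-4}=o(1/m)$. So for distinct points $e,e',e''$ the following hold up to an error $o(1/m)$.
\begin{itemize}
\item $\av{u_eu_{e'}}=0$ and $\av{u_e^2u_{e'}}=0$.
\item $\av{u_eu_{e'}u_{e''}}=0$ if the points are not collinear.
\item $-(\log^2q)/q\le\av{u_eu_{e'}u_{e''}}\le0$ if they are collinear, by Lemma~\ref{lem:sets}.
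\end{itemize}

\textbf{One block:} Choose at random $H$ disjoint groups of $m$ points in $\F_q^4$. At each coordinate, the values $u_e$ sum to zero over $e\in\F_q^4$. By Hoeffding's inequality for sampling without replacement \cite{Hoef}, with probability $1-o(1)$ all group averages are $O(\sqrt{(\log n)/m})=o(\lambda)$ at all coordinates. A given group contains at least $t$ points of a given line with probability at most $(m/q^3)^t/t!$, and $m/q^3\le q^{1/6}$. So with probability $1-o(1)$, every group meets every line in at most $\sqrt q$ points. Fix groups with both properties, and define the $Hm$ functions $v_i$ by \eqref{eq:v}. We call them a \emph{block}.

We have $\av{v_i}=0$, and (F2) applies to all pairs in the block. Consider \eqref{eq:expand} for a triple $S$ in the block. The term $U=\emptyset$ is bounded above by $o(1/m)$. In any other term at least one point is random. The three points are then distinct and collinear with probability at most $\sqrt q/m$, which contributes $O((\log^2q)/(m\sqrt q))=o(1/m)$. They are all equal with probability $O(m^{-2})$. All remaining cases contribute $o(1/m)$. Hence $\av{v_S}\le o(1/m)$.

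\textbf{Many blocks:} Take $\lfloor b\sqrt m/(2H)\rfloor$ copies of the block, numbered from $0$. Give the groups of copy $s$ the labels $2sH+1,\dots,2sH+H$. Permute the coordinates of each copy by an independent uniform permutation.

Let $S$ be a set of two or three indices that meets more than one copy. Then $d(S)\ge H$, and some copy contains exactly one index $i$ of $S$. Fix the permutations of the other copies. As a function of the remaining permutation, $\av{v_S}$ has mean zero, since $\av{v_i}=0$. It changes by $O(1/n)$ under a transposition. By the bounded differences inequality for permutations \cite{McD} and a union bound, we can choose the permutations so that for all such $S$,
\[
|\av{v_S}|=O\big(\sqrt{(\log n)/n}\big)=o(H/m)=o\big(d(S)/m\big).
\]

We have verified (b) and (c) of Lemma~\ref{lem:assemble}. By \eqref{eq:par}, property (a) holds with an admissible $\eta=\Theta(\lambda)$, and $|\G|=\Omega(\sqrt m)$. Therefore
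\[
M_3(n,\tau_3)=\Omega(m^{3/2})=n^{(18+3\nu)/20-o(1)}.
\]
Taking $\nu$ close to $1/3$ proves the theorem.
\end{proof}

\section{Length and radius of codes near the Plotkin point}\label{sec:cons}
We first ask how long a code must be to reach the size in \eqref{eq:PZ}. As before, $k=\lfloor L/2\rfloor$.

\begin{corollary}
Fix $L\ge3$. For all small $\epsilon>0$ there is a code of radius $\tau_L+\epsilon$, size $\Omega(\epsilon^{-3/2})$ and length $O(\epsilon^{-2}(\log\log(1/\epsilon))^{3L})$. If $L\ge4$, every code of radius $\tau_L+\epsilon$ and size $\Omega(\epsilon^{-3/2})$ has length $\Omega(\epsilon^{-2/(1+2^{-k})})$.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:lb} with $n=\lceil\epsilon^{-2}(\log\log(1/\epsilon))^{3L}\rceil$. For the second, note that the code also has radius $\tau_L$, and apply Theorem~\ref{thm:ub}.
\end{proof}

Next, let $\rho_L(n,a)$ be the supremum of all $\tau$ with $M_L(n,\tau)\ge n^a$. This is the best radius of a code with $n^a$ words.

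\begin{corollary}
Fix $L\ge4$ and $a>0$, and let $n\to\infty$.
\begin{enumerate}
\item If $a<3/4$, then $\rho_L(n,a)=\tau_L+\Theta(n^{-2a/3})$.
\item If $a>3/4+2^{-k}$, then
\[
\Omega\big(n^{-1/2}\big)\le\tau_L-\rho_L(n,a)\le O\big(n^{-1/2}(\log\log n)^L\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
In the first part, the lower bound follows from Theorem~\ref{thm:lb} and the upper bound from \eqref{eq:PZ}. In the second part, the left inequality follows from the last bound of Theorem~\ref{thm:ub}. For the right inequality, take $L\lceil n^a\rceil$ functions $u_i$ from Lemma~\ref{lem:weil} with $w=\wm$, and round the functions $\wm+u_i$ by Lemma~\ref{lem:round}. Up to an error $O(n^{-1/2}(\log\log n)^L)$, all weights equal $\wm$ and all $L$-wise intersections equal $\wm^L$. So any $L$ of the words have $\rad\ge\tau_L-O(n^{-1/2}(\log\log n)^L)$. No word occurs $L$ times, so at least $n^a$ of them are distinct.
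\end{proof}

\section{Open problems}
\begin{enumerate}
\item Is $M_L(n,\tau_L)=n^{3/4+o(1)}$ for every sufficiently large fixed $L$? The term $2^{-k}$ in \eqref{eq:main} comes from the estimate \eqref{eq:repeat} for tuples with a repeated word. Our proof would give $O(n^{3/4})$ if $s_{r-2}$ could be replaced by $s_r$ in Lemma~\ref{lem:rec}, but we do not know how to do this.
\item What is the exponent for $L=3$? We have shown that the upper limit of $\log M_3(n,\tau_3)/\log n$ lies between $19/20$ and $5/4$. We do not know whether $M_3(n,\tau_3)$ is superlinear.
\item Can the powers of $\log\log n$ be removed from Theorem~\ref{thm:lb}? They come from the Fourier norm in \eqref{eq:fourier}, which is the price we pay for realizing the irrational weight $\wm$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABP} N.~Alon, B.~Bukh and Y.~Polyanskiy, List-decodable zero-rate codes, \emph{IEEE Trans. Inf. Theory} 65 (2019), 1657--1667.
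\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta, Simple constructions of almost $k$-wise independent random variables, \emph{Random Structures Algorithms} 3 (1992), 289--304.
\bibitem{AMN} Y.~Azar, R.~Motwani and J.~Naor, Approximating probability distributions using small sample spaces, \emph{Combinatorica} 18 (1998), 151--171.
\bibitem{Balla} I.~Balla, Small codes, arXiv:2305.19047.
\bibitem{Hoef} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{LLP} A.~Lebedev, V.~Lebedev and N.~Polyanskii, Two-stage coding over the Z-channel, arXiv:2010.16362.
\bibitem{Lev} V.~I.~Levenshtein, Universal bounds for codes and designs, in \emph{Handbook of Coding Theory}, Elsevier, 1998.
\bibitem{LN} R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.
\bibitem{Mat} K.~Matom\"aki, The distribution of $\alpha p$ modulo one, \emph{Math. Proc. Cambridge Philos. Soc.} 147 (2009), 267--283.
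\bibitem{McD} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{MRRW} R.~J.~McEliece, E.~R.~Rodemich, H.~Rumsey and L.~R.~Welch, New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities, \emph{IEEE Trans. Inf. Theory} 23 (1977), 157--166.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Plotkin} M.~Plotkin, Binary codes with specified minimum distance, \emph{IRE Trans. Inf. Theory} 6 (1960), 445--450.
\bibitem{PZ} N.~Polyanskii and Y.~Zhang, Codes for the Z-channel, \emph{IEEE Trans. Inf. Theory} 69 (2023), 6340--6357; arXiv:2105.01427.
\bibitem{RYZ} N.~Resch, C.~Yuan and Y.~Zhang, Tight bounds on list-decodable and list-recoverable zero-rate codes, arXiv:2309.01800.
\bibitem{Sid} V.~M.~Sidel'nikov, On mutual correlation of sequences, \emph{Soviet Math. Dokl.} 12 (1971), 197--201.
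\bibitem{Tiet} A.~Tiet\"av\"ainen, Bounds for binary codes just outside the Plotkin range, \emph{Information and Control} 47 (1980), 85--93.
\bibitem{ZBJ} Y.~Zhang, A.~J.~Budkuley and S.~Jaggi, Generalized list decoding, in \emph{Proc. Innovations in Theoretical Computer Science (ITCS)}, 2020.
\end{thebibliography}
\end{document}
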